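# Provable Training Data Identification under Batchwise Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods can list the documents on which a model was trained while controlling the false identification rate (FIR), provided that non-members are distributed like the calibration data. Data selection breaks this condition. Which documents are kept depends on those that are discarded, so a model can favor documents that it was never trained on.

We quantify this effect when candidate and calibration documents are i.i.d. Consider any single-pass selection rule over $K$ large batches of candidates, followed by any training algorithm. As $K/t\to\infty$, the non-members in a model-defined region of population mass $t$ make up at most a fraction $t+(1+o(1))/\log_2(K/t)$ of the candidates, up to sampling error. A global summary of $\gamma$ nats per candidate adds $O(\sqrt\gamma)$.

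A finite-sample form of this bound gives FIR control for every detection score. On a memorization benchmark with $t\to0$ and enough data, a randomized version of our procedure comes arbitrarily close to the best asymptotic power of any auditor that is valid under single-pass selection. We also determine, up to constant factors, the worst-case generalization gap of communication-limited $K$-party learning with bounded losses, for any number of rounds.

## 1 Introduction

Copyright claims, privacy audits and contamination checks all call for a list of documents that a model was trained on, together with a bound on the errors in that list. Liu et al. (2026) formalized this task as control of the false identification rate. Their method, PTDI, computes conformal p-values against known non-members, rescales them, and applies the Benjamini–Hochberg (BH) procedure. Its analysis, like that of Niu et al. (2026), requires test non-members and calibration documents to have exchangeable scores.

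Training pipelines violate this requirement even when all documents come from one source. In online batch selection, the trainer reads a batch, compares its documents, and trains on a subset (Mindermann et al., 2022; Evans et al., 2024). The discarded documents then influence the model through the choice of the kept ones. Such traces have been observed empirically (Li et al., 2024; Wahdany et al., 2026).

Standard tools give little control over this channel. The keep-or-discard decisions carry up to one bit per document. At that rate, compression and mutual-information bounds allow a constant excess of false identifications, however many batches there are.

In this work, we show that the batch structure limits the channel. To place a discarded document in a region of mass $t$, a pipeline with $K$ batches must spend about $\log_2(K/t)$ bits, whereas counting arguments charge only $\log_2(1/t)$. This holds for arbitrary selection rules and training algorithms. The excess therefore vanishes as $K$ grows, and we determine its rate and leading constant.

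Our contributions are the following.

1. We prove an exponential tail bound on the number of flagged non-members (Theorem 3.2). It covers batch selection, top-$k$ selection and greedy deduplication, each possibly guided by global statistics. For i.i.d. documents, it yields finite-sample FIR control (Theorem 3.3).
2. We find the optimal asymptotic power on a memorization benchmark, among all auditors valid under single-pass selection (Theorem 4.1). The result shows that the correction $1/\log_2(K/t)$ is necessary there, including its constant.
3. We show that $K$ parties with i.i.d. data who communicate $\beta$ nats per example have a worst-case generalization gap of order $\min\{1,\sqrt{\beta/K}+\beta/\ln(e+\beta K)\}$ for bounded losses (Theorem 5.1).

## 2 Background

**Training data identification.** An auditor holds a model $\theta$, candidates $X_1,\dots,X_m$, and calibration documents $X'_1,\dots,X'_n$ that the trainer never saw. Let $\mathcal M\subseteq[m]$ index the members. For a list $\mathcal S\subseteq[m]$, define

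$$
\mathrm{FIP}=\frac{|\mathcal S\setminus\mathcal M|}{\max(1,|\mathcal S|)},\qquad
\mathrm{FIR}=\mathbb E[\mathrm{FIP}],\qquad
\mathrm{Power}=\mathbb E\frac{|\mathcal S\cap\mathcal M|}{\max(1,|\mathcal M|)} .
$$

A detection score $T(x;\theta)$, such as perplexity, is small for likely members. The rank and conformal p-value of candidate $j$ are

$$
k_j=1+\#\{i:T(X'_i;\theta)\le T(X_j;\theta)\},\qquad p_j=\frac{k_j}{n+1}.
$$

BH at level $\alpha$ lists the $R$ smallest p-values, where $R$ is the largest index with $p_{(R)}\le\alpha R/m$ (Benjamini and Hochberg, 1995). PTDI first multiplies the p-values by an estimate of their density at $1$.

**The effect of selection.** Suppose that documents have a uniform base score in $[0,1]$ and that the trainer keeps those above $0.9$. Let the model give score $-1$ to its members and the base score to everything else. In large samples no p-value is near $1$, so a consistent estimate of the boundary density tends to zero. The rescaled procedure then lists every candidate, and 90% of the list is false. Selection therefore requires a different adjustment.

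## 3 The proposed method

### 3.1 Problem formulation

All $n+m$ documents are i.i.d. from an unknown distribution $P$ with countable support $\mathcal X$. A *seed*, independent of these documents, contains the trainer's randomness and other data. Every map below may depend on the seed.

**Definition 3.1.** Let $1\le b\le m$. A *$(b,\beta)$-pipeline* assigns to each input $x\in\mathcal X^m$ a *record* $C(x)$ that takes at most $e^{\beta m}$ values. The record determines the member set $\mathcal M$. The model is an arbitrary function of the *transcript* $(C,x_{\mathcal M})$.

For every transcript, the tuples of discarded documents consistent with it must form a Cartesian product over some partition of $[m]\setminus\mathcal M$ into groups of size at most $b$. The partition may depend on the transcript.

A *$(b,\beta,\gamma)$-pipeline* first inspects all $m$ candidates and chooses one of at most $e^{\gamma m}$ such pipelines. We call this choice the *summary*. Throughout, $K=m/b$.

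The definition covers the following cases.

- **Single-pass selection.** The candidates arrive in $K$ batches of size $b$. The subset kept from a batch is any function of that batch and of the earlier kept documents and their indices. It may therefore depend on the current model. Given the transcript, each decision constrains only its own batch. Here $C=\mathcal M$ and $\beta=\ln2$. With $E$ passes over the same batches, $\beta=E\ln 2$.
- **Top-$k$ selection and greedy deduplication.** Given the members, each discarded document must separately rank below them, or separately duplicate an earlier member. Thus $\beta=\ln2$, and every $b\ge1$ is allowed.
- **Global statistics.** A threshold, an n-gram table or a quality classifier fitted to all candidates is a summary. Its length in nats is $\gamma m$.

The auditor knows $(b,\beta,\gamma)$ and nothing else about the pipeline.

### 3.2 Identification with adjusted p-values

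We replace each p-value by an upper bound on the fraction of candidates that are non-members and score at least as low. The bound uses a function $\Psi$ defined in Section 3.3. Fix $0<\delta<\alpha$. For $1\le k\le n+1$, set

$$
\delta_k=\frac{\delta}{2k(k+1)},\qquad
u_k=\min\Big\{1,\frac{\big(\sqrt k+\sqrt{2\ln(1/\delta_k)}\big)^2}{n}\Big\},\qquad
\psi_k=\min_{k\le k'\le n+1}\Psi(u_{k'},\delta_{k'}).
$$

The numbers $u_k$ are calibration-conditional p-values in the sense of Bates et al. (2023).

**Algorithm 1.**

1. Compute the ranks $k_1,\dots,k_m$.
2. Set $\tilde p_j=\psi_{k_j}$.
3. Let $\mathcal S$ be the BH list of the $\tilde p_j$ at level $\alpha-\delta$.
4. *(Optional randomization.)* If $\mathcal S$ is empty, put $k_0=\min_jk_j$ and $\mathcal S_0=\{j:k_j=k_0\}$. Replace $\mathcal S$ by $\mathcal S_0$ with probability $(\alpha-\delta)|\mathcal S_0|/(m\psi_{k_0})$.

The probability in Step 4 is below one, because otherwise Step 3 would have listed $\mathcal S_0$.

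### 3.3 Bounding the flagged non-members

Put $\beta_b=\beta+3\ln(b+1)/b$. For $t,\delta\in(0,1]$, define

$$
\Psi(t,\delta)=t+\inf_{0<\eta\le1/2}\left\{\eta+\frac{t\ln(1/t)}{\eta K}+\frac{\beta_b}{\ln(1+1/\eta)}\right\}+4\sqrt{\gamma+\frac{\ln(2/(\delta t))}{m}} .
$$

**Theorem 3.2.** *Consider any $(b,\beta,\gamma)$-pipeline on i.i.d. candidates. Let $W\subseteq\mathcal X$ be determined by the seed, summary and transcript, and let $V(W)=\#\{j\notin\mathcal M:X_j\in W\}$. For all $t,\delta\in(0,1]$,*

$$
\Pr\big(P(W)\le t\ \text{ and }\ V(W)>m\,\Psi(t,\delta)\big)\le\delta .
$$

When $L=\ln(K/t)\ge7$, the choice $\eta=L^3e^{-L}$ gives

$$
\Psi(t,\delta)\le t+\frac{\beta_b}{L-3\ln L}+O(L^{-2})+4\sqrt{\gamma+\frac{\ln(2/(\delta t))}{m}} .\tag{1}
$$

For single-pass selection with $b,L\to\infty$, the second term is $(1+o(1))/\log_2(K/t)$.

The proof compares the true input law with one in which some documents are repeated across groups. Suppose a transcript places too many discarded documents in $W$ without pinpointing them. Because the groups are constrained separately, repeating documents from $W$ makes that transcript exponentially more likely. Probabilities under the new law still sum to one, so such transcripts must be rare under the true law.

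We can now state the guarantee for the procedure.

**Theorem 3.3.** *Suppose that the candidates and calibration documents are i.i.d. and that the model comes from a $(b,\beta,\gamma)$-pipeline. The following hold for every score and all sample sizes.*

*(a) Algorithm 1 has $\mathrm{FIR}\le\alpha$. Without Step 4, it also satisfies $\Pr(\mathrm{FIP}>\alpha-\delta)\le\delta$.*

*(b) Let $K\ge16$ and $n\ge2$. With probability at least $1-\delta$, the level-$\alpha$ BH list $\mathcal S$ of the unadjusted p-values satisfies*

$$
\frac{|\mathcal S\setminus\mathcal M|-\alpha|\mathcal S|}{m}\le\frac{\beta_b}{\ln K-2\ln\ln K}+O\left(\frac1{\ln^2K}+\sqrt\gamma+\sqrt{\frac{\ln(n/\delta)}{\min(n,m)}}\right).
$$

Part (b) shows that BH without rescaling is asymptotically reliable for lists of size proportional to $m$, whenever the right side vanishes. The proofs are in Appendices A.2 and A.3.

## 4 Optimality results

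### 4.1 Setup

We use a benchmark that favors the auditor. Let $P$ be uniform on a finite set with $(n+m)^2=o(|\mathcal X|)$. A *$\rho$-random set* contains each point of $\mathcal X$ independently with probability $\rho$.

The *memorizing trainer* marks each candidate independently with probability $r$ and keeps the marked ones. Its model is a set $W$, the union of the members and an independent $t$-random set. The score $T(x;W)=\mathbf 1\{x\notin W\}$ detects every member and has false positive rate about $t$.

An auditor may use $P$, all documents, the division into batches, and the entire model. It does not see the seed. We call it *valid* if it has $\mathrm{FIR}\le\alpha$ under every single-pass pipeline with $K$ batches of size $b$.

Write $L=\ln(K/t)$ and $\Delta=1/\log_2(K/t)$. We consider any sequence of problems with

$$
t\to0,\qquad nt\to\infty,\qquad \frac bL\to\infty,\qquad \frac{L^2\ln n}{m}\to0,\qquad \frac{r+t}{\Delta+t}\to\Lambda\in[2,\infty).\tag{2}
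$$

### 4.2 Main result

**Theorem 4.1.** *Under (2), the following hold for the memorizing trainer.*

*(a) Every valid auditor has $\limsup\mathrm{Power}\le\min\{1,\alpha\Lambda\}$.*

*(b) For fixed $\delta\in(0,\alpha)$, Algorithm 1 with Step 4, $\beta=\ln2$ and $\gamma=0$ is valid and has $\liminf\mathrm{Power}\ge\min\{1,(\alpha-\delta)\Lambda\}$.*

Since $\delta$ is arbitrary, the optimal asymptotic power is $\min\{1,\alpha\Lambda\}$. In particular, if $\alpha<1/2$ and $t=o(\Delta)$, the threshold for full power is

$$
r\sim\frac{1}{\alpha\log_2(K/t)} .
$$

If membership were known to be random, BH would need only $r$ of order $t/\alpha$. The difference arises because a selection rule can produce a model with exactly the same law while discarding about $\Delta m$ of the apparently memorized documents. The proof is in Appendix A.4.

## 5 Discussion

**Generalization in distributed learning.** Flagging discarded documents is a form of overfitting, so the same idea gives a generalization bound. Suppose that $K$ parties each hold $b$ i.i.d. examples, and let $m=Kb$. They communicate publicly for any number of rounds. Each message depends on the speaker's data, its coins and earlier messages. The earlier messages and public coins determine the next speaker.

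Let $\Pi$ be the transcript, including the public coins. Any function $f_\Pi:\mathcal X\to[0,1]$ computed from it has gap

$$
\mathrm{gap}=\mathbb E\Big[\frac1m\sum_{j}f_\Pi(X_j)-\sum_xP(x)f_\Pi(x)\Big].
$$

Let $\mathcal G(K,\beta)$ be the supremum of this gap over $b$, $P$, $f$, and protocols with at most $e^{\beta m}$ message sequences for each value of the public coins.

**Theorem 5.1.** *Let $0<\eta\le1/2$ and $c=1/\ln(1+1/\eta)$. Every such protocol with $I(X_1,\dots,X_m;\Pi)\le\beta m$ satisfies*

$$
\mathrm{gap}\le c\beta+\sqrt{\frac{c\beta}{2\eta K}} .\tag{3}
$$

*For all $K\ge1$ and $\beta>0$, with universal constants,*

$$
\mathcal G(K,\beta)\asymp\min\Big\{1,\ \sqrt{\beta/K}+\frac{\beta}{\ln(e+\beta K)}\Big\}.
$$

*Moreover, $\mathcal G(K,\beta)=(1+o(1))\min\{1,\beta/\ln(\beta K)\}$ as $\beta K\to\infty$. One-round protocols attain the lower bounds.*

The general mutual-information bound is $\sqrt{\beta/2}$ (Xu and Raginsky, 2017). Theorem 5.1 improves it by a factor of order $\sqrt K$ when $\beta K\le1$. It also forces the gap to vanish whenever $K\to\infty$ and $\beta=o(\ln K)$.

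The lower-bound construction with $K=1$, used as a summary, shows that a term of order $\sqrt\gamma$ is needed in Theorem 3.2 for $t$ near $1/2$. The proof is in Appendix A.5.

## 6 Related Work

**Training data identification.** Liu et al. (2026) introduced the FIR formulation and proved asymptotic control for PTDI. Niu et al. (2026) give finite-sample control when calibration and non-member scores are exchangeable given the member scores. Both use conformal multiple testing (Bates et al., 2023). Jin and Candès (2023) allow the null status to depend on the test point, with a score fitted on separate data. In our setting, the score is fitted to a subset of the test points chosen by inspecting the others.

**Leakage through data selection.** Li et al. (2024, 2026) and Wahdany et al. (2026) give attacks on data that was used only for pruning or curation. Their results motivate the channel studied here. We bound its worst-case effect on an audit.

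**Compression and distributed generalization.** Our count of records is the sample compression argument of Littlestone and Warmuth (1986). Barnes et al. (2022) obtain gains in $K$ for model averaging with Bregman or Lipschitz losses. Sefidgaran et al. (2024) give PAC-Bayes and rate-distortion bounds for multi-round federated learning. We know of no earlier matching bounds for arbitrary bounded losses and arbitrary aggregation.

**Communication complexity.** The product structure of transcripts is the standard rectangle property. Comparing the mass of a rectangle under two laws is the idea behind the corruption method (Razborov, 1992). A factor $\log K$ is known for coordinatewise OR and for set disjointness in the broadcast model (Phillips et al., 2012; Braverman and Oshman, 2015). Our lower bounds use random covering, as in approximate membership testing (Carter et al., 1978). The main new step is Lemma A.2, which gives the exact leading constant together with tails exponential in $m$.

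## 7 Conclusion

For i.i.d. documents, training data identification remains provable under arbitrary batchwise selection. For single-pass selection over large batches, it suffices to add about $1/\log_2(K/t)$ to a p-value $t$, apart from sampling error. On the memorization benchmark, no valid auditor can avoid this cost.

**Limitation and further work.** The results are theoretical and concern the worst case. The correction decays slowly, and the pipeline that attains it is adversarial and computationally unbounded. The record must include every decision that depends on discarded candidates, including decisions about outside documents in the same batch. Hence $\beta$ can be large when the candidates are a small part of each batch. We do not treat temporal shift in the calibration data. We also leave open repeated selection over reshuffled batches, where the product structure can fail.

## Appendix A: Proofs

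### A.1 Auxiliary lemmas

Let $h(a)=a\ln a-a+1$ and $h_+(a)=h(a)\mathbf 1\{a\ge1\}$ for $a\ge0$. Both functions are convex and nonnegative, and $h_+(0)=0$. We use two standard facts:

- $\mathrm{KL}(\mu\|\nu)=\int h(d\mu/d\nu)\,d\nu$.
- The divergence of a joint law from a product measure is at least the sum of the marginal divergences.

Throughout, $0<\eta\le1/2$ and $c=1/\ln(1+1/\eta)$, so that $\eta\le c\le1$.

**Lemma A.1.** *For all $a\ge0$,*

$$
\frac{\ln(1+\eta a)}{\eta}\ge(1-\eta)a-c\,h_+(a),\tag{4}
$$

$$
0\le\varphi(a):=(a-1)-\frac{\ln(1+\eta(a-1))}{\eta}\le c\,h(a).\tag{5}
$$

*Proof.* Concavity and monotonicity of the logarithm give $\min\{1,\eta u\}\le c\ln(1+u)$ for $u\ge0$.

Both sides of (4) vanish at $a=0$. Comparing derivatives, it suffices to show
$$
\frac{\eta a}{1+\eta a}\le\eta+c\max\{0,\ln a\}.
$$
This is clear for $a\le1$. For $a=1+u\ge1$, the left side is at most $\eta+\min\{1,\eta u\}$.

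In (5), nonnegativity follows from $\ln(1+x)\le x$. Also $\varphi(1)=h(1)=0$, with $\varphi'(1+u)=\eta u/(1+\eta u)$ and $h'(1+u)=\ln(1+u)$. For $u\ge0$, the first observation gives $\varphi'\le ch'$. For $u=-v\in(-1,0]$,
$$
|\varphi'(1-v)|\le\frac{\eta v}{1-v/2}\le-\eta\ln(1-v)\le c\,|h'(1-v)| .
$$
Integrating from $1$ proves (5). ∎

The next lemma measures how much the mass of a set grows when random atoms are added to $P$.

Let $B$ be an index set with $|B|\le b$, and let $R\subseteq\mathcal X^B$ have mass $w=P^B(R)>0$. Fix $\lambda>0$ with $\lambda b\le\eta$. For $z_1,\dots,z_i\in\mathcal X$, define

$$
G_i=\sum_{y\in R}\ \sum_{\sigma}\ \prod_{j:\sigma_j=0}P(y_j)\prod_{j:\sigma_j\ne0}\lambda\,\mathbf 1\{y_j=z_{\sigma_j}\},
$$

where $\sigma$ ranges over label vectors in $\{0,\dots,i\}^B$ whose nonzero entries are distinct. Then $G_0=w$. Dropping the distinctness requirement gives

$$
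G_i\le\Big(P+\lambda\sum_{l\le i}\delta_{z_l}\Big)^{\otimes B}(R),\tag{6}
$$

where $\delta_z$ denotes the point mass at $z$.

**Lemma A.2.** *Suppose that $P(W)\le t\le1$ and that every $y\in R$ has exactly $v$ coordinates in $W$. Let $Q$ be a distribution with $Q=P/t$ on $W$ and $Q\le P/t$ everywhere. Draw $z_1,\dots,z_s$ i.i.d. from $Q$, and put $\kappa=s\lambda/t$. Then*

$$
\mathbb E\ln\frac{G_s}{w}\ge\kappa\Big[(1-\eta)v-c\ln\frac1w-2\kappa|B|\Big].
$$

Such a $Q$ exists because $P(W)/t\le1\le1/t$.

*Proof.* Let $\mu_i$ be the law on pairs $(y,\sigma)$ proportional to the terms of $G_i$. For a fixed $i<s$, put

$$
a_j(x)=\frac{\mu_i(y_j=x,\ \sigma_j=0)}{P(x)},\qquad q(x)=\frac1b\sum_{j\in B}a_j(x).
$$

*Adding one atom.* A term of $G_{i+1}$ that uses label $i+1$ at position $j$ corresponds to a unique term of $G_i$ with $\sigma_j=0$ and $y_j=z_{i+1}$. The ratio of their weights is $\lambda/P(z_{i+1})$. Hence

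$$
G_{i+1}=G_i\big(1+\lambda b\,q(z_{i+1})\big).\tag{7}
$$

In particular, $G_i\ge w$ for every $i$.

*The mass of $q$ in $W$.* By (7), label $i+1$ is used under $\mu_{i+1}$ with probability at most $\lambda b\,q(z_{i+1})$. Since $Q\le P/t$, the expectation of this probability is at most $\lambda|B|/t$.

At every stage the labels are symmetric and the atoms are i.i.d., so this bound holds for each label. The expected number of nonzero labels under $\mu_i$ is therefore at most $i\lambda|B|/t\le\kappa|B|$. Every $y\in R$ has $v$ coordinates in $W$, so

$$
\mathbb E\Big[b\sum_{x\in W}P(x)q(x)\Big]\ge v-\kappa|B| .\tag{8}
$$

*The entropy of $q$.* Put $Z=1+i\lambda$. Let $\nu$ give mass $P(x)/Z$ to $(x,0)$ and mass $\lambda/Z$ to each $(z_l,l)$ with $l\le i$. Then $\mu_i$ is $\nu^B$ conditioned on an event of probability $G_i/Z^{|B|}$. Its marginals $\mu_{i,j}$ thus satisfy

$$
\sum_{j\in B}\mathrm{KL}(\mu_{i,j}\|\nu)\le\ln\frac{Z^{|B|}}{G_i}\le\kappa|B|+\ln\frac1w .
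$$

The density of $\mu_{i,j}$ at $(x,0)$ is $Za_j(x)$. Convexity and $h_+(0)=0$ give both $h_+(Za)/Z\ge h_+(a)$ and $b\,h_+(q)\le\sum_jh_+(a_j)$. Therefore

$$
b\sum_xP(x)h_+(q(x))\le\kappa|B|+\ln\frac1w .\tag{9}
$$

*Combining the estimates.* The logarithm of the factor in (7) is nonnegative, so we may drop the contribution of $z_{i+1}\notin W$. Since $\lambda b\le\eta$, concavity gives $\ln(1+\lambda bq)\ge(\lambda b/\eta)\ln(1+\eta q)$. Now (4), (8) and (9) yield

$$
\begin{aligned}
\mathbb E\ln\frac{G_{i+1}}{G_i}
&\ge\frac{\lambda b}{t}\,\mathbb E\sum_{x\in W}P(x)\big[(1-\eta)q(x)-c\,h_+(q(x))\big]\\
&\ge\frac\lambda t\Big[(1-\eta)v-c\ln\frac1w-2\kappa|B|\Big].
\end{aligned}
$$

Summing over $i=0,\dots,s-1$ completes the proof. ∎

### A.2 The proof of Theorem 3.2

It suffices to prove the bound for each fixed $\eta$. Put

$$
\delta'=\tfrac12\delta e^{-\gamma m},\qquad \ell=\ln\frac1{\delta't},\qquad \kappa=\sqrt{\ell/m}.
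$$

The last term of $\Psi$ is $4\kappa$, so we may assume $\kappa\le1$. Condition on the seed. By a union bound over summaries, it suffices to prove failure probability at most $2\delta'$ for one fixed $(b,\beta)$-pipeline.

**Step 1: A partition into cells.** For each transcript, merge groups until at most one has size at most $b/2$. All groups still have size at most $b$, and there are at most $2K+1\le3K$ of them. Split each factor of the product according to its number of coordinates in $W$.

This partitions $\mathcal X^m$ into cells of the form
$$
\{x_{\mathcal M}\}\times\prod_gR_g,\qquad R_g\subseteq\mathcal X^{B_g}.
$$
On a cell, $W$ is fixed, every element of $R_g$ has the same number $v_g$ of coordinates in $W$, and $V:=V(W)=\sum_gv_g$.

Put $w_g=P^{B_g}(R_g)$ and $w=\prod_gw_g$. The cell has probability $P^{\mathcal M}(x_{\mathcal M})\,w$. Each transcript gives at most $(b+1)^{3K}$ cells. For the cell containing the random input, it follows that

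$$
\mathbb E\frac1w=\sum_{\text{cells}}P^{\mathcal M}(x_{\mathcal M})\le e^{\beta m}(b+1)^{3K}=e^{\beta_bm}.
$$

By Markov's inequality, except with probability $\delta'$,

$$
\ln(1/w)\le\beta_bm+\ell .\tag{10}
$$

**Step 2: A change of measure.** Let $s=\lceil\kappa tb/\eta\rceil$ and $\lambda=\kappa t/s$, so that $\lambda b\le\eta$ and $\kappa=s\lambda/t$. For $z\in\mathcal X^s$, let $G^{(g)}(z)$ be the quantity $G_s$ associated with $R_g$.

The measure $P+\lambda\sum_l\delta_{z_l}$ dominates $P$ and has total mass $1+\kappa t$. Summing its $m$-fold product over the cells and using (6) gives, for every $z$,

$$
\sum_{\text{cells}}\Pr(\text{cell})\prod_g\frac{G^{(g)}(z)}{w_g}\le e^{\kappa tm}.
$$

Average this inequality over $z\sim P^s$. For each cell with $P(W)\le t$, choose $Q$ as in Lemma A.2. Since $P^s\ge t^sQ^s$, Jensen's inequality and that lemma give

$$
\begin{aligned}
\mathbb E_{z\sim P^s}\prod_g\frac{G^{(g)}(z)}{w_g}
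&\ge t^s\exp\Big(\sum_g\mathbb E_{z\sim Q^s}\ln\frac{G^{(g)}(z)}{w_g}\Big)\\
&\ge t^s\exp\Big(\kappa\big[(1-\eta)V-c\ln(1/w)-2\kappa m\big]\Big).
\end{aligned}
$$

Consequently,

$$
\mathbb E\Big[\mathbf 1\{P(W)\le t\}\,e^{\kappa[(1-\eta)V-c\ln(1/w)-2\kappa m]}\Big]\le t^{-s}e^{\kappa tm}.
$$

**Step 3: The tail bound.** Apply Markov's inequality and use $s\le1+\kappa tb/\eta$. Except with probability $\delta'$, the event $P(W)\le t$ implies

$$
(1-\eta)\frac Vm\le t+\frac{t\ln(1/t)}{\eta K}+\frac{c\ln(1/w)}m+2\kappa+\frac{\ell}{\kappa m}.
$$

Here $\ell/(\kappa m)=\kappa$. Under (10), the third term is at most $c\beta_b+\kappa^2\le c\beta_b+\kappa$. Since $V\le m$, we conclude that

$$
\frac Vm\le t+\eta+\frac{t\ln(1/t)}{\eta K}+c\beta_b+4\kappa . \qquad\blacksquare
$$

### A.3 The proof of Theorem 3.3

Let $T'_{(k)}$ be the $k$-th smallest calibration score, with $T'_{(n+1)}=\infty$. Put $W_k=\{x:T(x;\theta)<T'_{(k)}\}$. Then $k_j\le k$ if and only if $X_j\in W_k$.

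Given the model, the calibration scores are i.i.d. By the quantile transform, $P(W_k)$ is stochastically at most the $k$-th order statistic of $n$ uniform variables, for $k\le n$. If $u_k<1$, the Chernoff bound gives

$$
\Pr(P(W_k)>u_k)\le\Pr(\mathrm{Bin}(n,u_k)\le k)\le\exp\Big(-\frac{(nu_k-k)^2}{2nu_k}\Big)\le\delta_k .
$$

If $u_k=1$, this probability is zero.

Now include the calibration set in the seed and apply Theorem 3.2 to each $W_k$ with parameters $(u_k,\delta_k)$. We have $\sum_k2\delta_k\le\delta$, and $V(W_k)$ is nondecreasing in $k$. Hence, with probability at least $1-\delta$,

$$
V(W_k)\le m\psi_k\quad\text{for all }k.\tag{11}
$$

**(a)** Suppose that Step 3 returns a nonempty list with largest rank $k$. The BH rule gives $m\psi_k\le(\alpha-\delta)|\mathcal S|$, so (11) implies $\mathrm{FIP}\le\alpha-\delta$.

In Step 4, (11) bounds the FIP of $\mathcal S_0$ by $m\psi_{k_0}/|\mathcal S_0|$. The expected FIP over the coin flip is therefore at most $\alpha-\delta$. The failure of (11) adds at most $\delta$ to the FIR.

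**(b)** If the BH list is empty, there is nothing to prove. Otherwise, its largest rank $k$ satisfies $k/(n+1)\le\alpha|\mathcal S|/m$. Under (11), the left side of the claim is at most $\Psi(u_k,\delta_k)-k/(n+1)$.

Take $\eta=(\ln K)^2/K\le1/2$. The claim follows from $t\ln(1/t)\le1$, from $u_k\ge1/n$, and from $u_k-k/(n+1)=O(\sqrt{\ln(n/\delta)/n})$. ∎

### A.4 The proof of Theorem 4.1

All documents are distinct with probability tending to one, and we condition on this event. Call a candidate *flagged* if it lies in $W$, and let $\Phi$ be the number of flagged candidates. Under (2), we have $L\to\infty$, $r\to0$, $\Delta b\to\infty$, and eventually $r\ge3\Delta/2$. Also $\Phi=(1+o_p(1))(r+t)m$.

**Part (b).** Validity follows from Theorem 3.3. All members are flagged, and flagged candidates share the smallest rank $k_0=(1+o_p(1))nt$. Thus $u_{k_0}=(1+o_p(1))t$.

By (1) and (2), $\psi_{k_0}\le(1+o_p(1))(t+\Delta)$. If Step 3 returns a nonempty list, that list includes every flagged candidate. Otherwise, Step 4 lists them with probability $(\alpha-\delta)|\mathcal S_0|/(m\psi_{k_0})\ge(\alpha-\delta)\Lambda-o_p(1)$. This proves (b).

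**Part (a).** We construct a single-pass pipeline that imitates the memorizing trainer. Fix $\varepsilon\in(0,1/2)$. Put $\rho=t/(KL)$ and $f=\lfloor(1-\varepsilon)\Delta b\rfloor$. Define $t_0$ by $(1-t_0)(1-\rho)^K=1-t$, so that $t_0\sim t$.

*Construction.* The seed contains the marks and a $t_0$-random set $N_0$. For every batch $B_g$ and every $A\subseteq B_g$, it also contains an independent $\rho$-random set $N_{g,A}$. Batch $g$ is processed as follows.

1. Discard the documents that lie in $N_0$.
2. Choose $f$ *targets* uniformly among the remaining marked documents, or all of them if there are fewer. Call the remaining unmarked documents *carriers*.
3. Call $A\subseteq B_g$ *eligible* if it consists of the remaining marked non-targets together with any subset of the carriers. Keep a uniformly chosen eligible $A$ for which $N_{g,A}$ contains every target.
4. If no such $A$ exists, keep exactly the remaining marked documents.

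Let $A_g$ be the kept set. The model $W$ is the union of $N_0$, the sets $N_{g,A_g}$, and the kept marked documents. It is a function of the seed and the transcript.

*The observations have the same law.* Every marked document lies in $W$. The selection examines the sets $N_{g,A}$ only at the targets of batch $g$. Away from those targets, $N_{g,A_g}$ is therefore a $\rho$-random set independent of all selections.

Hence $W$ is distributed as the marked documents together with an independent $t$-random set. The auditor's observations have the same law as under the memorizing trainer.

*Listed documents are often non-members.* Let $\pi_j$ be the conditional probability, given the observations, that the new pipeline discarded candidate $j$. Put $\tau=(1-2\varepsilon)/\Lambda\le1/2$.

An unflagged candidate is a carrier. When Step 3 succeeds, the kept carriers form a uniform subset of the carriers, conditionally independent of $W$. When it fails, no carrier is kept. Thus $\pi_j\ge1/2\ge\tau$ for unflagged $j$.

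Now consider flagged candidates. A batch has $(1-o_p(1))b$ carriers, and hence $2^{(1-o_p(1))b}$ eligible sets. Each succeeds independently with probability at least $\rho^f\ge2^{-(1-\varepsilon+o(1))b}$. With probability tending to one, the batch therefore has $f$ targets and Step 3 succeeds.

Let $\Phi_g$ count the flagged candidates in batch $g$, and let $V_g$ count those among them that are discarded. We have shown that

$$
V_g\ge\big(t+(1-\varepsilon)\Delta\big)b-o_p\big((t+\Delta)b\big).
$$

The variable $\Phi_g$ is binomial, and $\Phi_g/((r+t)b)\to1$ in $L^1$. It follows that $\mathbb E(\tau\Phi_g-V_g)_+=o((r+t)b)$.

By symmetry, $\pi_j$ is the same for all flagged candidates in one batch. Define $D=\sum_{j\text{ flagged}}(\tau-\pi_j)_+$. Jensen's inequality gives

$$
\mathbb ED\le\sum_g\mathbb E(\tau\Phi_g-V_g)_+=o((r+t)m).
$$

Since $D\le\Phi$, we obtain $\mathbb E[D/\Phi]\to0$, with the convention $0/0=0$.

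*Bounding the power.* Suppose that the auditor lists $a\ge1$ flagged and $a'$ unflagged candidates. Under the new pipeline, its conditional expected FIP is at least

$$
\frac{(\tau a-D)_++\tau a'}{a+a'}\ge\frac{(\tau a-D)_+}{a}\ge\frac{\tau a-D}{\Phi}.
$$

The last lower bound also holds when $a=0$. Validity therefore implies $\mathbb E[a/\Phi]\le\alpha/\tau+o(1)$.

This expectation is the same under the memorizing trainer. There, given the observations, the members form an exchangeable subset of the flagged candidates. Hence
$$
\mathrm{Power}\le\mathbb E[a/\Phi]+o(1)\le\frac{\alpha\Lambda}{1-2\varepsilon}+o(1).
$$
Letting $\varepsilon\to0$ proves (a). ∎

### A.5 The proof of Theorem 5.1

**Upper bound.** Given the public coins, the probability of a message sequence is a product with one factor for each party's data. The parties' samples are therefore independent given $\Pi$. Let $B_g$ index the examples of party $g$, and put

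$$
q_g(x)=\frac1b\sum_{j\in B_g}\frac{\Pr(X_j=x\mid\Pi)}{P(x)},\qquad
\mathcal E(x)=\prod_{g=1}^K\big(1-\eta+\eta q_g(x)\big).
$$

For indices $j_1,\dots,j_d$ held by distinct parties, conditional and unconditional independence give
$$
\mathbb E\prod_l\Pr(X_{j_l}=x\mid\Pi)=\Pr(X_{j_1}=\dots=X_{j_d}=x)=P(x)^d.
$$
Expanding the product shows that $\mathbb E\,\mathcal E(x)=1$.

Let $\bar{\mathbb E}$ average over $\Pi$ and an independent $x\sim P$. Convexity and the independence of the examples give

$$
\frac1K\sum_g\bar{\mathbb E}\,h(q_g)\le\frac1m\sum_jI(X_j;\Pi)\le\beta .
$$

By the definition of $\varphi$,

$$
\frac1K\sum_g(q_g-1)=\frac{\ln\mathcal E}{\eta K}+\frac1K\sum_g\varphi(q_g).\tag{12}
$$

The left side has mean zero, so (5) implies $\bar{\mathbb E}[-\ln\mathcal E]\le\eta Kc\beta$. Since $\mathcal E$ is a probability density, Pinsker's inequality gives

$$
\bar{\mathbb E}(\ln\mathcal E)_+\le\bar{\mathbb E}(\mathcal E-1)_+\le\sqrt{\eta Kc\beta/2}.
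$$

The gap is the mean of $f_\Pi(x)$ times the left side of (12). This proves (3).

A protocol with at most $e^{\beta m}$ message sequences meets the information bound. Write $A=\beta K$ and apply (3) as follows.

- If $A\le4$, the choice $\eta=1/2$ gives $\mathrm{gap}\le3\sqrt{\beta/K}$.
- If $A>4$, the choice $\eta=A^{-1/2}$ gives $\mathrm{gap}=O(\beta/\ln A)$.
- As $A\to\infty$, the choice $\eta=(\ln A)^2/A$ gives $\mathrm{gap}\le(1+o(1))\beta/\ln A$.

The gap is also always at most one.

**Lower bound.** Let $0<\rho<a\le1$ satisfy $\mathrm{kl}(a\|\rho)<\beta$, where $\mathrm{kl}$ is the binary divergence. Let $P$ be uniform on a large finite set. Using public coins, give each party $\lfloor e^{\beta b}\rfloor$ independent $\rho$-random sets.

Each party announces the first set that contains at least $ab$ of its examples, or its first set if there is none. For distinct examples, a given set qualifies with probability $e^{-b\,\mathrm{kl}(a\|\rho)-o(b)}$. A qualifying set thus exists with probability tending to one.

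Let $f_\Pi$ be the indicator of the union of the announced sets. Away from its party's examples, each announced set is still $\rho$-random. Letting $|\mathcal X|\to\infty$ and then $b\to\infty$ gives

$$
\mathcal G(K,\beta)\ge\big[1-(1-a)(1-\rho)^{K-1}\big]-\big[1-(1-\rho)^K\big]=(a-\rho)(1-\rho)^{K-1}.\tag{13}
$$

For the order of magnitude, take $\rho=1/(2K)$ and $a=\rho+d$, where

$$
d=\min\Big\{\frac12,\ \max\Big\{\frac13\sqrt{\beta/K},\ \frac{\beta}{4\ln(e+A)}\Big\}\Big\}.
$$

We use $h(1+u)\le u\ln(1+u)$ for $u\ge0$ and $h(1+u)\le u^2$ for $u\ge-1$. These give

$$
\mathrm{kl}(a\|\rho)\le d\ln(1+2Kd)+2d^2\le3d\ln(1+2Kd)<\beta .
$$

By (13), $\mathcal G(K,\beta)\ge d/2$, which is the claimed order.

For the leading constant, fix $\varepsilon\in(0,1)$. Take $\rho=\varepsilon/K$ and $a=\min\{1,(1-\varepsilon)\beta/\ln A\}$. For large $A$, we have $\rho\le\varepsilon a$ and
$$
\mathrm{kl}(a\|\rho)\le a\ln(a/\rho)\le a\ln A<\beta.
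$$
Then (13) gives $\mathcal G(K,\beta)\ge(1-\varepsilon)^2a$. Letting $\varepsilon\to0$ completes the proof. ∎
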